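# Maximal order of iterations without memory for nonlinear equations when some evaluations are wrong

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Harmonic-Simpson-Newton method converges with order three at a simple zero, provided that all four of its evaluations are right. We allow up to $k$ of the $n$ evaluations in each step to return arbitrary real numbers, at unknown positions. The other evaluations and the arithmetic are exact. For $n\ge 3k+2$ we construct a method without memory whose local order, at simple zeros of sufficiently smooth functions, is $2^{n-3k-1}$. The order rises to $2^{n-k-2\ell-1}$ when only $\ell\le k$ evaluations are wrong. By a reduction to Colbrook's theorem for $k=0$, we show that these orders are maximal among deterministic methods without memory that remain superlinear under $k$ faults, even with derivatives of any order. Here the error estimate is required in a full neighbourhood of the zero, including the zero itself. We also treat the case in which the value at the current iterate can be trusted.

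**Keywords:** Non-linear equation, Multipoint methods, Maximal order, Faulty evaluations, Kung–Traub bound.

## I. Introduction

We consider the computation of a simple zero $\alpha$ of a function $f:I\to\mathbb R$, where $I$ is an open interval. Newton's step

$$x^*=x-\frac{f(x)}{f'(x)} \tag{1}$$

has order two. Weerakoon and Fernando [2] raised the order to three with the trapezoidal rule, Hasanov et al. [3] with Simpson's rule, and Özban [4] with the harmonic mean. Jayakumar and Kalyanasundaram [1] combined the last two devices. Their main theorem gives order three from four evaluations.

Higher orders are known. Brent [5] obtained order $2b$ from one value of $f$ and $b$ values of $f'$. Kung and Traub [6] obtained order $2^{n-1}$ from $n$ evaluations and conjectured that no method without memory does better. Woźniakowski [7] proved this for Hermite information, and Colbrook [8] recently proved it in general. These results assume that every evaluation is right.

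Wrong answers have long been studied in search problems; see Berlekamp [9], Rivest et al. [10] and Pelc's survey [11]. There each question has finitely many possible answers, so the guaranteed error decreases only geometrically. To the best of our knowledge, the maximal order of a root-finding method with wrong real-valued answers has not been determined before.

In this paper we determine it. The known methods can be protected against $k$ faults by repeating every evaluation, but then each doubling of the order costs $k+1$ evaluations. We show that, after an initial cost of $3k+2$ evaluations for order two, each doubling costs only one. The function has a simple zero and is sufficiently smooth, and the starting point is sufficiently close, as in [1]. No bounds on its derivatives are supplied to the method. The case $k=0$ is the known order $2^{n-1}$, so the new content is the case $k\ge1$.

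Section II gives the definitions and Section III recalls the known methods. Section IV contains the new method, its convergence and its optimality. Examples follow in Section V and a discussion in Section VI.

## II. Definitions

**Definition 2.1.** A *method with $n$ evaluations* starts from $x\in\mathbb R$ and poses at most $n$ queries $(z,\nu)$, with $z\in\mathbb R$ and $\nu\ge0$ an integer. It receives a real answer to each and then returns a number $x^+$. The queries and the output are determined by $x$ and the preceding answers, through arbitrary fixed rules. The iteration repeats this step from $x^+$ and retains nothing else.

An answer is *right* for $f$ if it equals $f^{(\nu)}(z)$, and *wrong* otherwise. A repeated query counts as a new evaluation and may receive a different answer.

**Definition 2.2.** Let $E_\ell(f,x)$ be the supremum of $|x^+-\alpha|$ over all runs from $x$ with at most $\ell$ wrong answers. It is infinite if such a run poses a query outside $I$. The method has *order $p$ under $\ell$ faults* if, for every real analytic $f$ with a simple zero $\alpha$, there are $C,\delta>0$ such that

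$$E_\ell(f,x)\le C|x-\alpha|^p\qquad\text{whenever } |x-\alpha|<\delta. \tag{2}$$

It is *$k$-tolerant* if it has some order $p>1$ under $k$ faults.

The point $x=\alpha$ is included in (2), so faults must not drive the iteration away from an exact zero. Theorem 4.3 uses this requirement. For continuous rules with fixed derivative orders it follows from the case $x\ne\alpha$, by letting $x\to\alpha$ with the wrong answers held fixed.

## III. Known Methods

**Harmonic-Simpson-Newton method (HSN) [1].** With $x^*$ from (1),

$$x^+=x-\frac{3f(x)}{\dfrac{2f'(x)f'(x^*)}{f'(x)+f'(x^*)}+2f'\!\left(\dfrac{x+x^*}{2}\right)}. \tag{3}$$

**Kung–Traub method (KT) [6].** Start from $z_0=x$ and $z_1=x+f(x)$. Each further point is the value at $0$ of the polynomial through the pairs $(f(z_i),z_i)$ found so far. With $m$ evaluations the order is $2^{m-1}$.

**Protection by voting.** Repeat each query until some number has been returned $k+1$ times. If at most $k$ answers are wrong, that number is right. A method with $m$ evaluations then needs up to $m(k+1)+k$. Thus HSN needs $5k+4$ evaluations, and KT reaches order $2^{\lfloor (n-k)/(k+1)\rfloor-1}$ with $n$ evaluations.

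Let $\mathcal E$ be the class of entire functions that are real on $\mathbb R$ and satisfy $3/4\le f'\le5/4$ there. Each $f\in\mathcal E$ has a unique real zero $\alpha_f$. Our optimality proofs use the following result.

**Theorem 3.1 (Colbrook [8, Theorem 1.1]).** *Consider any method with $m\ge1$ evaluations, and let $T_f(x)$ be its output when all answers are right. For every $p>2^{m-1}$ there are $f\in\mathcal E$ and $x_s\to\alpha_f$, with $x_s\neq\alpha_f$, such that*

$$|T_f(x_s)-\alpha_f|\,/\,|x_s-\alpha_f|^p\to\infty .$$

## IV. The Fault-Tolerant Method and its Convergence

We use inverse interpolation, as in [6]. The difficulty is that a slightly wrong value may look correct for several evaluations and spoil a later point. We therefore reconsider all subsets of the answers after every evaluation.

Preferring explanations with few faults, and comparing two explanations on the answers that both accept, are standard ideas in coding theory [9, 12]. Here we must also control how close those common evaluation points are to the zero, without knowing any constants for $f$.

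Fix $k\ge0$ and $n\ge3k+2$. The **fault-tolerant interpolation method (FTI)** has two phases.

**Phase 1.** Ask for $f(x)$ until some number $v$ has been returned $k+1$ times. If this does not happen within $2k+1$ evaluations, or if $v=0$, return $x$. Otherwise put $z_0=x$ and $v_0=v$, and let $N$ be the number of evaluations left.

**Phase 2.** At time $t=0,1,\dots,N$ we have distinct points $z_0,\dots,z_t$ and answers $v_0,\dots,v_t$. Let $K\subseteq\{1,\dots,t\}$. If the $v_i$ with $i\in K\cup\{0\}$ are distinct, let $\beta_K$ be the value at $0$ of the polynomial of degree at most $|K|$ through the corresponding pairs $(v_i,z_i)$. In particular, $\beta_\emptyset=x$.

A *candidate at time $t$* is a triple $(G,\beta,B)$, with $G\subseteq\{1,\dots,t\}$, $\beta\in\mathbb R$ and $B\in\{2,4,8,\dots\}$, such that the $v_i$ with $i\in G\cup\{0\}$ are distinct and

$$\varepsilon:=B^{2n}|v|<1, \tag{4}$$

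$$|v_i|\le\min\{1,\;B|z_i-\beta|\}\qquad (i\in G), \tag{5}$$

$$|\beta-\beta_K|\le B|v|\prod_{i\in K}|v_i|\qquad (K\subseteq G). \tag{6}$$

It represents the hypothesis that the answers in $G$ are right and that the zero is $\beta$. Its *level* and *radius* are

$$X=2|G|-t,\qquad r=\varepsilon^{2^X}. \tag{7}$$

Let $y_t$ be the number $\beta$ of a candidate of least radius. If there is no candidate, put $y_t=x$.

If $t=N$, return $x^+=y_N$. Otherwise let $z_{t+1}$ be the first of the points

$$y_t+\frac{i}{t+1}\,|v|^{2^t},\qquad i=0,1,\dots,t+1, \tag{8}$$

that differs from $z_0,\dots,z_t$. Ask for $f(z_{t+1})$ and call the answer $v_{t+1}$.

By (4), only finitely many pairs $(G,B)$ occur. For each pair, the admissible $\beta$ form a finite union of compact intervals. We break ties between pairs in a fixed order and take the admissible $\beta$ nearest to $\beta_G$, choosing the smaller if there are two. Thus each step is a finite calculation.

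**Theorem 4.1.** *Let $n\ge3k+2$, and let $\alpha\in I$ be a simple zero of $f\in C^{n-k}(I)$. There are $C,\delta>0$ such that FTI satisfies*

$$E_\ell(f,x)\le\big(C|x-\alpha|\big)^{2^{\,n-k-2\ell-1}}\qquad(0\le\ell\le k,\quad |x-\alpha|<\delta). \tag{9}$$

*In particular, if $x_0$ is sufficiently near $\alpha$ and each step receives at most $k$ wrong answers, the iterates converge to $\alpha$ with order at least $2^{n-3k-1}$.*

The main step is the following lemma, which holds for arbitrary answers.

**Lemma 4.2.** *Any two candidates $(G,\beta,B)$ and $(G',\beta',B')$ at time $t\le N$, with radii $r$ and $r'$, satisfy*

$$|\beta-\beta'|\le\max\{r,r'\}.$$

**Proof.** We use strong induction on $t$. For $s\le t$, the triple $(G\cap\{1,\dots,s\},\beta,B)$ is a candidate at time $s$. Denote its level and radius by $X_s$ and $r_s$. Primes refer to the second candidate.

Let $s<t$. The candidate selected at time $s$ has radius at most $r_s$, so the induction hypothesis gives $|y_s-\beta|\le r_s$. Since $|v|\le\varepsilon<1$ and $X_s\le s$, we also have $|v|^{2^s}\le r_s$. The same holds for the second candidate. Hence (8) gives

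$$|z_{s+1}-\beta|\le2r_s,\qquad |z_{s+1}-\beta'|\le2r'_s. \tag{10}$$

Put

$$a=-\ln\varepsilon,\quad a'=-\ln\varepsilon',\quad c=\sqrt{aa'},\quad A=BB',\quad K=G\cap G',\quad S_s=\frac{X_s+X'_s}{2}.$$

Because $B,B'\ge2$, both $B+B'$ and $2\sqrt A$ are at most $A$. The inequality between the arithmetic and geometric means gives

$$A^n|v|=\sqrt{\varepsilon\varepsilon'}\le e^{-c},\qquad \sqrt{r_sr'_s}\le\exp(-c\,2^{S_s}). \tag{11}$$

If $s+1\in K$, apply (5) and (10) to both candidates and take the geometric mean. By (11),

$$|v_{s+1}|\le 2\sqrt{A\,r_sr'_s}\le A\exp(-c\,2^{S_s}). \tag{12}$$

Comparing both $\beta$ and $\beta'$ with $\beta_K$ in (6), we get

$$|\beta-\beta'|\le A|v|\prod_{i\in K}|v_i|. \tag{13}$$

Write $S=S_t$. We claim that

$$|\beta-\beta'|\le\exp(-c\,2^{S}). \tag{14}$$

If $S\le0$, then (13), (5) and (11) give $|\beta-\beta'|\le A|v|\le e^{-c}$, which implies (14). This includes $t=0$.

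Suppose $S\ge1$. The sequence $S_s$ starts at $0$. Its increment $S_{s+1}-S_s$ is $1$, $0$ or $-1$ according as $s+1$ lies in both, exactly one or neither of $G,G'$. For each $j=0,\dots,S-1$, consider the first time that it reaches $j+1$. This gives an index $s+1\in K$ with $S_s=j$, and these $S$ indices are distinct.

In (13), use (12) for these indices and $|v_i|\le1$ for the others. We obtain

$$|\beta-\beta'|\le A^{S+1}|v|\exp\big(-c(2^S-1)\big).$$

Since $S+1\le N+1\le n$, the first inequality in (11) now gives (14).

Finally, $c\,2^S$ is the geometric mean of $-\ln r$ and $-\ln r'$, so it is at least the smaller of them. Thus (14) proves the lemma. ∎

**Proof of Theorem 4.1.** Choose a compact interval $J\subset I$, with $\alpha$ in its interior, on which $f'\ne0$ and $|f|\le1$. Let $\varphi$ be the inverse of $f|_J$. Fix a power of two $B_0\ge2$ such that

$$|f'|\le B_0\ \text{ on }J,\qquad |\varphi^{(i)}|/i!\le B_0\ \text{ on }f(J)\quad(1\le i\le n-k).$$

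Consider a run with at most $\ell\le k$ wrong answers, of which $j$ occur in Phase 1. Then $v=f(x)$ and $N=n-k-1-j$. If $x=\alpha$, the method returns $\alpha$. Assume that $x\neq\alpha$ is so near $\alpha$ that $x\in J$ and $B_0^{2n+1}|x-\alpha|<1$.

By (4), and (6) with $K=\emptyset$, every candidate satisfies $|\beta-x|\le B|v|\le|v|^{1/2}$. Therefore

$$|z_i-x|\le|v|^{1/2}+|v|,$$

whatever the answers in Phase 2. For a sufficiently small $\delta$, independent of the run, all these points lie in $J$.

Let $H\subseteq\{1,\dots,N\}$ index the right answers in Phase 2. We check that $(H,\alpha,B_0)$ is a candidate at time $N$.

- The values $v_i$, $i\in H\cup\{0\}$, are distinct, because the points are distinct and $f|_J$ is injective.
- Conditions (4) and (5) follow from $|f(z)|\le \min\{1,B_0|z-\alpha|\}$ on $J$.
- Condition (6) follows from the Lagrange remainder formula for $\varphi$ at $0$, since $\varphi(0)=\alpha$ and $|K|+1\le n-k$.

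The level of this candidate is at least

$$N-2(\ell-j)=n-k-2\ell-1+j\ge n-k-2\ell-1.$$

The selected candidate has no larger radius. Lemma 4.2 therefore gives

$$|x^+-\alpha|\le\big(B_0^{2n}|f(x)|\big)^{2^{\,n-k-2\ell-1}}. \tag{15}$$

This proves (9) with $C=B_0^{2n+1}$. The exponent is at least two. After decreasing $\delta$, every step at least halves the error, so (9) applies throughout the iteration. ∎

We next show that none of the exponents in (9) can be increased.

**Theorem 4.3.** *Let a method with $n$ evaluations of $f$ or of any of its derivatives be $k$-tolerant in the sense of Definition 2.2. Then $n\ge3k+2$. If it has order $p$ under $\ell\le k$ faults, then*

$$p\le2^{\,n-k-2\ell-1}.$$

**Proof.** Call the query $(x,0)$ *central* and every other query *auxiliary*. Fix $f\in\mathcal E$, and let $x\ne\alpha_f$ be so close to $\alpha_f$ that

$$E_k(f,x)<|x-\alpha_f|. \tag{16}$$

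*Step 1. In the fault-free run for $f$, any initial segment of the queries containing at least $n-2k$ auxiliary queries contains at least $k+1$ central queries.*

Suppose that some segment violates this. Consider the run in which all auxiliary queries are answered according to $f$, the first $k$ central queries receive $f(x)$, and all later central queries receive $0$. It begins with the same segment, so it has at most $2k$ central queries in all. Hence at most $k$ of its answers are wrong for $f$.

By Hermite interpolation there is a polynomial $g$ that agrees with all the auxiliary answers and satisfies $g(x)=0$ and $g'(x)=f'(x)\ne0$. At most $k$ answers are wrong for $g$. The run starts at a simple zero of $g$, so (2) forces $x^+=x$. This contradicts (16).

The argument also applies to the empty segment, and shows that $n\ge2k+1$.

*Step 2. A shorter list of right answers locates the zero.*

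Put $m=\max\{0,\,n-k-2\ell-1\}$. Evaluate $f(x)$ once. Then simulate the given method with right answers, using the stored value for all central queries. Stop when it finishes or poses its $(m+1)$-st auxiliary query. This takes at most $m+1$ evaluations.

Let $\mathcal C$ be the set of $g\in\mathcal E$ that agree with these data. We claim that

$$|\alpha_f-\alpha_g|\le E_\ell(f,x)+E_\ell(g,x)\qquad(g\in\mathcal C). \tag{17}$$

To see this, answer all central queries by $f(x)=g(x)$. Answer the first $n-k-\ell-1$ auxiliary queries according to $f$, and the remaining ones according to $g$. The first $m$ auxiliary answers are right for both functions, so at most $\ell$ answers are wrong for $g$.

If an $(n-k-\ell)$-th auxiliary query is posed, all answers before it are right for $f$. Since $n-k-\ell\ge n-2k$, Step 1 shows that at least $k+1$ central queries precede it. The run then has at most $n-k-1$ auxiliary queries, of which at most $\ell$ are answered according to $g$. If that query is never posed, all answers are right for $f$.

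Thus the same run has at most $\ell$ wrong answers for each function. Comparing its output with the two zeros proves (17).

*Step 3. Reduction to Theorem 3.1.*

Define a new method that collects the data of Step 2 and returns

$$T_f(x)=\sup_{g\in\mathcal C}\big(\alpha_g-E_\ell(g,x)\big) \tag{18}$$

if this is finite, and $x$ otherwise. Its output depends only on $x$ and those data. Since $f\in\mathcal C$, inequality (17) gives

$$|T_f(x)-\alpha_f|\le E_\ell(f,x)=O(|x-\alpha_f|^p)$$

for every $f\in\mathcal E$. Theorem 3.1 yields $p\le2^m$.

For $\ell=k$ we may take $p>1$, so $m\ge1$ and $n\ge3k+2$. It follows that $m=n-k-2\ell-1$ for every $\ell\le k$. ∎

Sometimes a small part of a computation can be made reliable, an approach called selective reliability in [13]. A single reliable value removes the factor $2^{-k}$ from the order.

**Theorem 4.4.** *Consider methods with $n\ge2$ evaluations whose first query is $f(x)$, and allow faults only in the other answers. For $2\ell\le n-1$, the maximal order under $\ell$ faults is $2^{n-2\ell-1}$. One method attains it for all these $\ell$, at every simple zero of every $f\in C^n(I)$.*

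**Proof.** Run FTI with $k=0$, so that $v=f(x)$ and $N=n-1$. The candidate $(H,\alpha,B_0)$ in the proof of Theorem 4.1 has level at least $n-1-2\ell$. Lemma 4.2 gives the stated order.

Conversely, simulate the first $n-2\ell$ queries of any such method with right answers for $f\in\mathcal E$. Let $\mathcal C$ consist of the $g\in\mathcal E$ that agree with them. The run that answers the first $n-\ell$ queries according to $f$, and the rest according to $g$, proves (17). Then (18) and Theorem 3.1 give $p\le2^{n-2\ell-1}$. ∎

Finally we consider the kind of information used by HSN and by Brent's methods. Even one fault removes the factor two in Brent's order $2b$. In this case our upper bound concerns estimates that are uniform over a fixed family of polynomials.

Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a polynomial. Let $\mathcal P_b$ consist of the real polynomials of degree at most $b$ with $|f(0)|\le1/4$ and with $\|f'-1\|\le1/2$ or $\|f'+1\|\le1/2$. Each has exactly one zero $\alpha$ in $[-1,1]$, and $|\alpha|\le2|f(0)|$.

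**Theorem 4.5.** *Let $k\ge1$ and $b\ge2k+1$. Consider methods that use a reliable value $f(x)$, followed by $b$ values of $f'$ of which at most $k$ are wrong.*

*(i) One such method has error $O(|x-\alpha|^{b-2k+1})$ at simple zeros of functions in $C^{b-2k+1}(I)$. The estimate is uniform on $\mathcal P_b$.*

*(ii) There is $\gamma>0$ such that, for every such method and every $0<h\le1/4$, some $f\in\mathcal P_b$ with $f(0)=-h$ has $E_k(f,0)\ge\gamma h^{b-2k+1}$. Thus no larger order holds uniformly on $\mathcal P_b$.*

**Proof.** (i) Put $v=f(x)$ and $d=b-2k$. If $v=0$, return $x$. Otherwise ask for $f'(x+jv)$, $j=1,\dots,b$, and call the answers $u_j$.

Among the polynomials of degree less than $d$ through $d$ of the points $(j,u_j)$, choose a polynomial $q$ minimizing the $(k+1)$-st largest residual $|u_j-q(j)|$. This is a fit of the type used by Rousseeuw [14]. Return $x+s_*v$, where $s_*$ is a real root of least modulus of $1+\int_0^s q=0$. If there is none, return $x$.

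Let $Q$ be the Taylor polynomial of degree $d-1$ of $s\mapsto f'(x+sv)$ at $0$. Its remainder is $O(|v|^d)$ for bounded $s$. Interpolation of $d$ right answers gives residuals $O(|v|^d)$ at all right answers. Hence the chosen $q$ has such residuals at $b-k$ or more indices, and at least $d$ of these carry right answers. It follows that $\|q-Q\|=O(|v|^d)$.

In particular $q$ tends to the constant $f'(\alpha)\neq0$ as $x\to\alpha$, so $s_*$ exists and stays bounded. Therefore $x^+\to\alpha$ and

$$f(x^+)=v\int_0^{s_*}\big(f'(x+sv)-q(s)\big)\,ds=O(|v|^{d+1}).$$

This proves the estimate. Its constants depend only on local bounds for $1/|f'|$ and for the derivatives of $f$, and these are uniform on $\mathcal P_b$.

(ii) Put $M=b-2k+1$. Consider real polynomials $\lambda_1,\dots,\lambda_M$ of degree at most one, with $\|\lambda_j\|=1$ and $\lambda_1(0)\lambda_1(1)\ge0$. We first show that

$$\max_{1\le i\le M}\Big|\int_0^1\prod_{j\ne i}\lambda_j(s)\,ds\Big|\ge\mu>0, \tag{19}$$

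where $\mu$ depends only on $M$. By compactness, it suffices to show that the integrals cannot all vanish.

Suppose they do. Let $\xi_1,\dots,\xi_r$ be the distinct zeros of $\prod_j\lambda_j$, and write $\prod_j\lambda_j=\sigma\prod_{i=1}^r(s-\xi_i)$. The Lagrange basis shows that $\int_0^1\sigma R=0$ for every polynomial $R$ of degree less than $r$. If $\lambda_1$ is constant, the integral with $i=1$ extends this to degree $r$. If $\lambda_1$ is not constant, its zero lies outside $(0,1)$, so $\sigma$ has at most $r-1$ sign changes there. In either case we may take for $R$ the product of the factors $s-\xi_i$ over the sign changes of $\sigma$ in $(0,1)$. Then $\sigma R$ is nonzero and has constant sign on $(0,1)$, a contradiction. This proves (19).

Now take $x=0$ and supply the value $-h$. The first derivative point $z_1$ is then determined. Choose $f(t)=t-h$ or $f(t)=-t-h$ so that its zero $\alpha=\pm h$ satisfies $z_1/\alpha\le0$. Let $z_1,\dots,z_M$ be the first derivative points of the fault-free run, adding dummy queries if the method stops early.

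Choose $\lambda_j$ of norm one vanishing at $z_j/\alpha$, and let $i$ attain the maximum in (19). Define

$$g(t)=f(t)+\frac12\int_0^t\prod_{j\ne i}\big(h\,\lambda_j(\tau/\alpha)\big)\,d\tau .$$

Each factor in the product has norm at most one, so $g\in\mathcal P_b$. Moreover $g(0)=-h$, $g'(z_j)=f'(z_j)$ for $j\le M$ with $j\ne i$, and $|g(\alpha)|\ge\mu h^M/2$. Since $|g'|\le3/2$ on $[-1,1]$, the two zeros differ by at least $\mu h^M/3$.

Answer the first $b-k=M+k-1$ derivative queries according to $f$, and the last $k$ according to $g$. At most $k$ answers are wrong for either function. The output is at distance at least $\mu h^M/6$ from one of the two zeros. ∎

## V. Numerical Examples

The figures in this section follow from the formulas above. They are not machine experiments.

Take $f(t)=t$, and suppose that in each step the midpoint derivative in (3) is reported as $-1/4$. Then HSN gives $x^+=-5x$ and diverges from every $x_0\ne0$. By Theorem 4.3, no method with four evaluations is $1$-tolerant.

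For the same function, FTI with $n=6$ and $k=1$ satisfies (15) with $B_0=2$. It gives $|x^+|\le(2^{12}|x|)^4$ for $|x|<2^{-16}$, whichever answer is wrong, and converges from every such point.

Table 1 lists the number of evaluations per step that guarantees a given order under $k$ faults.

**Table 1**

| Method | Order | $k=0$ | $k=1$ | $k=2$ | $k=3$ | General $k$ |
|---|---|---|---|---|---|---|
| HSN with voting | 3 | 4 | 9 | 14 | 19 | $5k+4$ |
| KT with voting | 4 | 3 | 7 | 11 | 15 | $4k+3$ |
| FTI | 4 | 3 | 6 | 9 | 12 | $3k+3$ |
| KT with voting | 8 | 4 | 9 | 14 | 19 | $5k+4$ |
| FTI | 8 | 4 | 7 | 10 | 13 | $3k+4$ |
| KT with voting | 64 | 7 | 15 | 23 | 31 | $8k+7$ |
| FTI | 64 | 7 | 10 | 13 | 16 | $3k+7$ |

With nine evaluations and one fault, voting gives order 3 for HSN and order 8 for KT. FTI gives order 32, and order 128 in steps where no fault occurs.

## VI. Discussion

In the model of Section II, superlinear convergence under $k$ faults per step is possible exactly when $n\ge3k+2$, and the maximal order is then $2^{n-3k-1}$. For fixed $k$, the efficiency index $p^{1/n}$ of FTI tends to $2$, the same limit as without faults. For KT with voting it tends to $2^{1/(k+1)}$. If $f(x)$ is reliable and $n\ge2k+1$, the maximal order is $2^{n-2k-1}$.

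These results are local and count evaluations only. As described, FTI examines exponentially many subsets in $n$, and its constants have not been optimized. Rounding errors in the right answers, multiple zeros and systems of equations are not treated here.
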